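\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\FullCent}{\textsc{FullCent}}
\newcommand{\AdaCent}{\textsc{AdaCent}}
\newcommand{\RandCent}{\textsc{RandCent}}
\newcommand{\ZoomCent}{\textsc{ZoomCent}}
\newcommand{\Round}{\textsc{Round}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cov}{\operatorname{cov}}
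\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Approximation Threshold of Budget Allocation\\in Lipschitz Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hyperparameter optimization, only a few of the candidate configurations can be trained in full, and the rest must be judged by their similarity to those few. Unknown Value Probing models this task as a search over a metric space with smoothness parameter $\epsilon$. For a budget of $k$ full evaluations, Bateni et al.\ obtain the approximation factor $1-2\rho$, where $\rho=\epsilon r_k^\star$ and $r_k^\star$ is the optimal $k$-center radius. Known $k$-center lotteries raise this to about $1-1.592\rho$. We show that the threshold for randomized polynomial time is $(1-\rho)(1-\rho/e)$ throughout the range $0<\rho<1$. We give an algorithm that comes arbitrarily close to this factor, using two rounds of evaluations, no extra budget, and no knowledge of $\epsilon$. We prove that no fully adaptive polynomial-time algorithm exceeds it by any fixed amount unless $\mathsf{NP}=\mathsf{RP}$. The optimal coefficient of $\epsilon r_k^\star$ is therefore $1+1/e\approx1.368$, also for concave learning curves. Our rounding method also improves the per-point expected distance of $k$-center lotteries from $1.592\,r_k^\star$ to $(1+3/(2e))\,r_k^\star<1.552\,r_k^\star$.
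\end{abstract}

\section{Introduction}

Tuning a learning system means choosing among many more configurations than one can afford to train. What makes the choice tractable is that similar configurations tend to perform similarly, so that one training run says something about a whole region of the search space.

Bateni, Esfandiari, HosseinGhorban, Mirrokni, and Shahdaei~\cite{bateni} capture this in the \emph{Unknown Value Probing} problem. Their algorithms spread evaluations by greedy $k$-center clustering and inherit its factor of two in the covering radius. Their variants that react to observed values perform better in experiments, but have no better worst-case guarantee. Two questions remain: what is the best factor for an efficient algorithm, and can observed values be used to reach it?

We answer both. Our algorithm first evaluates a correlated random sample of configurations. It then spends a small reserve near the best configurations of that sample. The resulting factor matches a computational barrier for every smoothness level, up to an arbitrarily small additive term.

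\subsection{Problem Formulation}

We use the model of~\cite{bateni}. An instance of \emph{Unknown Value Probing (UVP)} has a set $\X=\{\x_1,\ldots,\x_n\}\subset\R^p$, an arbitrary known metric $d$, a maximum fidelity $T$, and a budget $B\ge T$. An unknown function $A(\x,b)\in[0,1]$ gives the value of $\x$ at fidelity $b\in\{0,\ldots,T\}$, with $A(\x,0)=0$. The objective is
\[
\max_{b_1,\ldots,b_n}\ \max_{i\in[n]}A(\x_i,b_i)
\qquad\text{subject to}\qquad \sum_{i=1}^n b_i\le B .
\]

\paragraph{Assumptions.} Every instance satisfies the following two conditions.

\begin{assumption}[Monotonicity in Budget]\label{as:mono}
For each $\x\in\X$, the function $A(\x,\cdot)$ is non-decreasing.
\end{assumption}

\begin{assumption}[Smoothness across Configurations]\label{as:smooth}
For some $\epsilon>0$, all $\x,\x'\in\X$ and $b\in[T]$ satisfy
\[
A(\x,b)\ge\bigl(1-\epsilon\,d(\x,\x')\bigr)A(\x',b).
\]
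\end{assumption}

An instance is \emph{concave} if, in addition, the increments $A(\x,b+1)-A(\x,b)$ are non-increasing in $b$ for each $\x$. Our algorithms do not need concavity.

\paragraph{Oracle Access Model.}
The $b$-th call to $\mathrm{eval}(\x)$ costs one unit and returns $A(\x,b)$. The value of a run is the largest value it observes. To \emph{probe} $\x$ is to evaluate it up to fidelity $T$; a repeated probe is skipped. Distances are given as a rational matrix, and polynomial time means polynomial in the size of this matrix and in $B$. As usual, randomized algorithms may sample from explicit rational distributions.

\paragraph{Notation.}
Let $f(\x)=A(\x,T)$ and fix a maximizer $\x^\star$ of $f$. By monotonicity, the optimum is $\OPT=f(\x^\star)$. An algorithm has \emph{approximation factor} $\alpha$ if its expected value is at least $\alpha\,\OPT$. This is also the criterion in the lower bounds of~\cite{bateni}. Put
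\[
k=\lfloor B/T\rfloor,\qquad
r_k^\star=\min_{C\subseteq\X,\ |C|=k}\ \max_{\x\in\X}d(\x,C),\qquad
\rho=\epsilon r_k^\star,\qquad \lambda=1-\rho .
\]
We assume $k<n$, $\OPT>0$, and $\rho<1$; otherwise the problem is trivial or the guarantees are void. For a vector $y$ we write $y(W)=\sum_{\bv\in W}y_\bv$. When $y(W)>0$, we write $y|_W$ for the distribution on $W$ proportional to $y$.

\subsection{Our Results}

The main theorems of~\cite{bateni} give the factor $1-2\rho$, which is positive only when $\rho<1/2$. We replace it with the optimal factor.

\begin{theorem}[See Theorems~\ref{thm:zoom} and~\ref{thm:hard}]
For every fixed $\delta\in(0,1]$, the randomized polynomial-time algorithm \ZoomCent{} has approximation factor
\[
(1-\rho)\Bigl(1-\bigl(\tfrac1e+\delta\bigr)\rho\Bigr)\ \ge\ 1-\Bigl(1+\tfrac1e+\delta\Bigr)\epsilon r_k^\star .
\]
For every fixed rational $\rho\in(0,1)$ and $\delta>0$, no randomized polynomial-time algorithm has factor $(1-\rho)(1-\rho/e)+\delta$ unless $\mathsf{NP}=\mathsf{RP}$. Under the same hypothesis, the coefficient $1+1/e$ is also optimal on concave instances, for every $T$.
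\end{theorem}

The exponent in the running time of \ZoomCent{} grows quickly with $1/\delta$. Its rounding step alone gives a simple algorithm that already improves on earlier work.

\begin{theorem}[See Theorem~\ref{thm:rand}]
In polynomial time, \RandCent{} samples a set $S$ of at most $k$ points such that $\E[d(\x,S)]\le(1+\frac3{2e})r_k^\star$ for every $\x\in\X$. Probing $S$ gives the factor $(1-\rho)(1-\frac{3}{2e}\rho)$.
\end{theorem}

Table~\ref{tab:summary} places these results beside two simpler thresholds (Proposition~\ref{prop:det}), which follow from standard arguments.

\begin{table}[H]
\centering
\caption{Approximation factors for UVP, with $\rho=\epsilon r_k^\star$.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Algorithms & Earlier factor & Threshold & Hypothesis for optimality\\
\midrule
Deterministic, polynomial time & $1-2\rho$ \cite{bateni} & $(1-\rho)^2$ & $\mathsf P\ne\mathsf{NP}$\\
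Randomized, polynomial time & $1-1.592\rho$ (via \cite{harris}) & $(1-\rho)(1-\rho/e)$ & $\mathsf{NP}\ne\mathsf{RP}$\\
Unbounded computation & $1-\rho$ (immediate) & $1-\rho$ & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

We group the relevant literature into budget allocation, randomized clustering, and Lipschitz optimization.

Successive Halving~\cite{jamieson} and Hyperband~\cite{hyperband} divide a training budget using partial learning curves, and improving bandits~\cite{blum} study concave curves without a metric. UVP was introduced in~\cite{bateni}, where \FullCent{}, its enhanced variant, and (under diminishing returns) \AdaCent{} are shown to have factor $1-2\rho$. The lower bounds there are expressed through the radius for a larger number of centers, such as $2k$, and do not determine the coefficient of $\rho$.

The closest algorithmic work is that of Harris, Li, Pensyl, Srinivasan, and Trinh~\cite{harris}. They sample $k$ centers so that each point has expected distance at most $1.608\,r_k^\star$ from the sample, and they reach $1.592\,r_k^\star$ by a numerical analysis. With Assumption~\ref{as:smooth}, this gives $1-1.592\rho$ for UVP, the best polynomial-time factor we know to follow from earlier work. They also show that the constant for such lotteries cannot go below $1+1/e$. Algorithms for $k$-median can be turned into lotteries as well~\cite{harris}, but the recent ratios below two~\cite{byrka}, including the announced $1+2/e+\delta$~\cite{openai}, exceed $1.592$. The ratio $1.546$ of Anand and Lee~\cite{anand} is obtained in fixed-parameter time. We use the threshold graphs of Hochbaum and Shmoys~\cite{hs} and clustered rounding in the style of~\cite{chudak,harris}. What is new in our rounding is the order in which clusters are formed and the two-hop bound that this order yields. Our hard metrics come from the coverage reductions of~\cite{guha,harris}; we extend the argument to algorithms that see values.

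Refining a search around good observations is a standard idea in Lipschitz optimization and bandits~\cite{kleinberg,munos,malherbe}. The guarantees there are rates of convergence or regret, governed by notions of dimension. Here the metric is arbitrary and the budget is exact, and refinement is used to get around a computational obstacle.

\section{Methodology}

For $r\ge0$, the \emph{threshold graph} $\Gamma_r$ joins two configurations when their distance is at most $r$. Let $h$ denote hop distance in this graph. Let $N(\x)$ and $N^2(\x)$ be the sets of points within one and two hops of $\x$; both contain $\x$. Suppose that $V$ is a union of components of $\Gamma_r$. A \emph{dominating set} of $V$ is a subset meeting $N(\x)$ for every $\x\in V$, and $\gamma(V)$ is the least size of such a set. Its linear relaxation is
\begin{equation}\label{eq:lp}
\tau(V)=\min\bigl\{y(V):\ y\in\R_{\ge0}^V,\ \ y(N(\x))\ge1\text{ for all }\x\in V\bigr\}.
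\end{equation}
At $r=r_k^\star$ we have $\tau(\X)\le\gamma(\X)\le k$. Below, $r$ always ranges over the entries of the distance matrix.

\subsection{High-Level Strategy}

When $r\le r_k^\star$, each hop away from $\x^\star$ retains at least a $\lambda$ fraction of the value. Rounding~\eqref{eq:lp} lands within one hop of $\x^\star$ with probability at least $1-1/e$. The difficulty is that a failure may cost two further hops, and the target factor allows for only one. Three ideas remove this difficulty.
\begin{enumerate}
\item \textbf{Coverage via Ordered Rounding.} We give priority to points with little fractional mass within two hops. The sample then misses any two-hop neighborhood with probability at most $1/(2e)$, half of the one-hop bound.
\item \textbf{Exploitation via Ranking.} If good configurations carry much mass, the sample almost always contains one, and a failure costs only one further hop. If they carry little mass, a sampled point within two hops of $\x^\star$ is likely to rank near the top. Searching around the top points then halves the failure probability.
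\item \textbf{Feasibility via Thinning.} The search is paid for by discarding a small random part of the sample. This loses little inside a connected component, so we budget each component separately.
\end{enumerate}

\subsection{\RandCent{}}

The procedure \Round{} takes a vector $y\ge0$ on $V$ whose total $m=y(V)$ is an integer. It also takes, for each $\x\in V$, a \emph{core} $F_\x$ and a \emph{target} $G_\x$, with $F_\x\subseteq N(\x)\subseteq G_\x\subseteq V$. We call this input \emph{admissible} if, for all $\x,\z\in V$,
\begin{equation}\label{eq:adm}
y(F_\x)\ge1,\qquad\text{and}\qquad F_\x\cap F_\z\ne\emptyset\ \Longrightarrow\ y(G_\x\cap G_\z)\ge1 .
\end{equation}

\begin{algorithm}[H]
\caption{$\Round(y,F,G)$}\label{alg:round}
\begin{algorithmic}[1]
\State $J\gets\emptyset$
\For{$\x\in V$ in non-decreasing order of $y(G_\x)$}
  \State add $\x$ to $J$ if $F_\x\cap F_\z=\emptyset$ for all $\z\in J$
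\EndFor
\State for each $\z\in J$, draw one point from $y|_{F_\z}$
\State $y'\gets y-\sum_{\z\in J}y|_{F_\z}$ \Comment{distributions are viewed as vectors on $V$}
\State if $|J|<m$, draw $m-|J|$ points from $y'/(m-|J|)$
\State \Return the set $S$ of all drawn points \Comment{all $m$ draws are independent}
\end{algorithmic}
\end{algorithm}

\RandCent{} finds the least $r$ with $\tau(\X)\le k$ and scales an optimal solution of~\eqref{eq:lp} up to total mass $k$. It calls \Round{} with $F_\x=N(\x)$ and $G_\x=N^2(\x)$, probes the returned set, and outputs the best point.

\subsection{\ZoomCent{}}\label{sec:zoom}

Fix $\delta\in(0,1]$ and set $t=\lceil56/\delta\rceil$.

\paragraph{Allotments.}
A component $V$ of $\Gamma_r$ is \emph{small} if $\gamma(V)\le t^{11}$, and \emph{large} otherwise. Enumeration decides which case holds and finds a minimum dominating set of a small component. The number of probes allotted to $V$ is
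\[
s(V)=\begin{cases}\gamma(V)&\text{if $V$ is small},\\ \max\{t^{11},\lceil\tau(V)\rceil\}&\text{if $V$ is large}.\end{cases}
\]
The remaining definitions concern one large component $V$, with $s=s(V)$. Put
\[
m=\lceil(1+2/t)s\rceil,\qquad q=\lceil m/t\rceil,\qquad s'=s-q-t^{10}.
\]
Let $y$ be an optimal solution of~\eqref{eq:lp}, scaled to total mass $m$. Since $\tau(V)\le s$,
\begin{equation}\label{eq:slack}
y(N(\x))\ge1+2/t\qquad\text{for all }\x\in V.
\end{equation}

\paragraph{Cores and Targets.}
A point two hops from $\x$ helps us find $N(\x)$ only if their common neighbors have noticeable mass. Call $\x$ \emph{light} if $y(N^2(\x))\le t$. For light $\x$, define
\begin{equation}\label{eq:targets}
\begin{aligned}
G_\x&=N(\x)\cup\bigl\{\bc\in V:\ y(N(\bc)\cap N(\x))\ge t^{-3}\bigr\},\\
F_\x&=\bigl\{\bv\in N(\x):\ y(N(\bv)\setminus G_\x)\le1/t\bigr\}.
\end{aligned}
\end{equation}
For all other $\x$, set $F_\x=N(\x)$ and $G_\x=N^2(\x)$. In both cases $G_\x\subseteq N^2(\x)$.

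\paragraph{Hubs.}
Define
\[
\Lambda=\{\bv\in V:\ y(N(\bv))\le t\},\qquad Z=\{\bc\in V:\ y(N(\bc)\cap\Lambda)>t^4\}.
\]
If $\x$ is light, then $N(\x)\subseteq\Lambda$, so the local search can be confined to $\Lambda$. The points of $Z$ are \emph{hubs}. Their neighborhoods are too heavy to search, and we compensate by sampling hubs at a higher rate.

\begin{algorithm}[H]
\caption{\ZoomCent{}}\label{alg:zoom}
\begin{algorithmic}[1]
\State \textbf{Input:} $\X,d,B,T,\delta$
\State find the least $r$ for which the components $V$ of $\Gamma_r$ satisfy $\sum_V s(V)\le k$
\State probe a minimum dominating set of each small component
\For{each large component $V$}
  \State $S\gets\Round(y,F,G)$
  \State probe a uniformly random subset $S'\subseteq S$ of size $\min\{s',|S|\}$ \Comment{first round}
  \State if $y(Z)>0$, probe $q$ independent draws from $y|_Z$ \Comment{first round}
  \For{each of the $\min\{t^2,|S'|\}$ points $\bc\in S'$ of largest value} \Comment{second round}
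    \State if $y(N(\bc)\cap\Lambda)>0$, probe $t^8$ independent draws from $y|_{N(\bc)\cap\Lambda}$
  \EndFor
\EndFor
\State \Return the best probed configuration
\end{algorithmic}
\end{algorithm}

Ties are broken in a fixed order. The algorithm never uses $\epsilon$, and it uses observed values only through comparisons.

\section{Theoretical Results}

We start with deterministic coverage, then analyze the two randomized algorithms, and end with the matching barrier. All guarantees are derived from one quantity. The \emph{excess} $\ex(P)$ of a set $P\subseteq\X$ is the least integer $j\ge0$ with $\max_{\bc\in P}f(\bc)\ge\lambda^{j+1}\OPT$, or $\infty$ if there is none.

\begin{lemma}\label{lem:excess}
If $r\le r_k^\star$, then $f(\bc)\ge\lambda^{h(\x^\star,\bc)}\OPT$ for all $\bc$ in the component of $\x^\star$, and hence $\ex(P)\le(h(\x^\star,P)-1)_+$. Probing a random set $P$ with $\E[\ex(P)]\le a$ gives expected value at least $(1-\rho)(1-a\rho)\OPT$.
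\end{lemma}

\begin{proof}
By Assumption~\ref{as:smooth}, $f(\x)\ge\lambda f(\x')$ for adjacent $\x,\x'$. Applying this along a shortest path gives the first claim. For the second, take expectations in $\lambda^{\ex(P)+1}\ge\lambda(1-\rho\ex(P))$, which is Bernoulli's inequality.
\end{proof}

\subsection{Analysis of Deterministic Coverage}

\begin{proposition}\label{prop:det}
The factor $1-\rho$ is attainable with unbounded computation, and $(1-\rho)^2$ is attainable in deterministic polynomial time. Conversely, fix a rational $\rho\in(0,1)$, $\delta>0$, and $T\ge1$. On concave instances with these values of $\rho$ and $T$, no algorithm has factor $1-\rho+\delta$, and no deterministic polynomial-time algorithm has factor $(1-\rho)^2+\delta$ unless $\mathsf P=\mathsf{NP}$.
\end{proposition}

\paragraph{Proof idea.}
Optimal centers have excess zero, and the centers of Hochbaum and Shmoys have excess at most one. A deterministic algorithm that beats $(1-\rho)^2$ must find a small set cover even when all curves it sees are identical. See Appendix~\ref{app:det}.

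\subsection{Analysis of \RandCent{}}

\begin{lemma}[Ordered rounding]\label{lem:round}
On an admissible input, \Round{} returns a set $S$ with $|S|\le m$ such that:
\begin{enumerate}
\item[(a)] $\E|S\cap W|\le y(W)$ and $\pr[S\cap W=\emptyset]\le e^{-y(W)}$ for every $W\subseteq V$;
\item[(b)] $\pr[S\cap G_\x=\emptyset]\le1/(2e)$ for every $\x\in V$;
\item[(c)] $h(\x,S)\le3$ for every $\x\in V$, with probability one.
\end{enumerate}
\end{lemma}

\paragraph{Proof idea.}
The core of $\x$ meets the core of some $\z\in J$ with $y(G_\z)\le y(G_\x)$. If the draw for $\z$ misses $G_\x$ with probability $u$, this ordering forces the other draws to put mass at least $2u$ on $G_\x$. All draws therefore miss with probability at most $ue^{-2u}\le1/(2e)$. See Appendix~\ref{app:round}, which also derives the next theorem.

\begin{theorem}\label{thm:rand}
\RandCent{} runs in polynomial time and probes a set $S$ of at most $k$ points. Every $\x\in\X$ satisfies $d(\x,S)\le3r_k^\star$ and $\E[d(\x,S)]\le(1+\frac3{2e})r_k^\star$. Under Assumptions~\ref{as:mono}--\ref{as:smooth}, the approximation factor is $(1-\rho)(1-\frac3{2e}\rho)$.
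\end{theorem}

\subsection{Analysis of \ZoomCent{}}

The second round lowers the bound on the expected excess from $3/(2e)$ to $1/e+\delta$.

\begin{theorem}\label{thm:zoom}
For every $\delta\in(0,1]$, \ZoomCent{} makes at most $k$ probes on every run. Its running time is $n^{O(\delta^{-11})}$ times a fixed polynomial. Under Assumptions~\ref{as:mono}--\ref{as:smooth}, its approximation factor is $(1-\rho)\bigl(1-(1/e+\delta)\rho\bigr)$.
\end{theorem}

\paragraph{Proof idea.}
Let $H$ be the set of points of value at least $\lambda^2\OPT$ in the component of $\x^\star$, and ignore errors of order $1/t$. If $H$ has large mass, or noticeable mass on hubs, the first round hits $H$. The excess is then at most one, and it is nonzero with probability at most $1/e$. Otherwise, any sampled point of $G_{\x^\star}$ is a top-ranked non-hub, and the search around it finds $N(\x^\star)$. The excess is then at most two, and it is nonzero with probability at most $1/(2e)$. Both cases give $1/e$. See Appendix~\ref{app:zoom}.

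\medskip
The matching barrier allows any number of rounds, partial evaluations, and knowledge of $\epsilon$ and $\OPT$.

\begin{theorem}\label{thm:hard}
Fix a rational $\rho\in(0,1)$, $\delta>0$, and $T\ge1$, and consider instances with these values of $\rho$ and $T$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm has
\begin{enumerate}
\item[(a)] factor $(1-\rho)(1-\rho/e)+\delta$ on all such instances, or
\item[(b)] factor $1-(1+1/e)\rho+\rho^2+\delta$ on all such instances that are concave.
\end{enumerate}
Both statements hold even when $d$ is the $\ell_\infty$ distance.
\end{theorem}

\paragraph{Proof idea.}
We hide the optimum at one of many copies of an element of a set system. Unless the algorithm evaluates that very copy, it sees nothing unusual until it invests enough budget in a set containing the element. Running it on identical curves therefore produces a solution to maximum coverage. See Appendix~\ref{app:hard}.

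\medskip
For any $c<1+1/e$, taking $\rho$ and $\delta$ small in part~(b) rules out the factor $1-c\,\epsilon r_k^\star$. Thus pruning under diminishing returns cannot improve the coefficient that \ZoomCent{} attains without it.

\section{Conclusion}

We determined the randomized polynomial-time approximation threshold of UVP in terms of the covering radius. It equals $(1-\rho)(1-\rho/e)$, and two rounds of evaluations suffice to approach it. The results are theoretical, and the constants of \ZoomCent{} were chosen for a short proof rather than for practical use. We leave open the threshold in Euclidean metrics, the terms of order $\rho^2$ for concave curves, and whether $1+1/e$ can be reached in a single round.

\appendix
\section{Proofs}

\subsection{Lemma~\ref{lem:round} and Theorem~\ref{thm:rand}}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The cores indexed by $J$ are disjoint and have mass at least one. Hence $|J|\le m$, and $y'$ is nonnegative with total $m-|J|$. The procedure thus makes $m$ independent draws, whose distributions $\mu_1,\ldots,\mu_m$ sum to $y$. For $W\subseteq V$,
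\[
\E|S\cap W|\le\sum_i\mu_i(W)=y(W),\qquad
\pr[S\cap W=\emptyset]=\prod_i\bigl(1-\mu_i(W)\bigr)\le e^{-y(W)} .
\]
This proves (a).

Fix $\x$. By the greedy rule, there is $\z\in J$, possibly $\x$ itself, with $F_\z\cap F_\x\ne\emptyset$ and $y(G_\z)\le y(G_\x)$. Then $h(\x,\z)\le2$, and $S$ contains a point of $F_\z\subseteq N(\z)$. This proves (c).

Let $u$ be the probability that the draw from $y|_{F_\z}$ misses $G_\x$. By~\eqref{eq:adm} and $F_\z\subseteq G_\z$,
\[
u=\frac{y(F_\z\setminus G_\x)}{y(F_\z)}
\le y(G_\z\setminus G_\x)
=y(G_\z)-y(G_\z\cap G_\x)
\le y(G_\x)-1 .
\]
The other $m-1$ distributions give $G_\x$ total mass $y(G_\x)-(1-u)\ge2u$. By independence, $\pr[S\cap G_\x=\emptyset]\le ue^{-2u}$. This function is largest at $u=1/2$, where it equals $1/(2e)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
The algorithm solves at most $n^2$ linear programs and chooses $r\le r_k^\star$. Its input to \Round{} is admissible: $y(N(\x))\ge1$ for all $\x$, and $\bv\in N(\x)\cap N(\z)$ implies $N(\bv)\subseteq N^2(\x)\cap N^2(\z)$. Lemma~\ref{lem:round} gives $|S|\le k$, $h(\x,S)\le3$, and
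\[
\E\bigl[(h(\x,S)-1)_+\bigr]=\pr[S\cap N(\x)=\emptyset]+\pr[S\cap N^2(\x)=\emptyset]\le\frac1e+\frac1{2e}.
\]
The distance bounds follow from $d(\x,S)\le r\,h(\x,S)$. The approximation factor follows from Lemma~\ref{lem:excess}.
\end{proof}

\subsection{Theorem~\ref{thm:zoom}}\label{app:zoom}

The next three lemmas concern a large component $V$, in the notation of Section~\ref{sec:zoom}. Recall that $t\ge56$ and $s\ge t^{11}$.

\begin{lemma}\label{lem:adm}
The input that \ZoomCent{} passes to \Round{} is admissible.
\end{lemma}

\begin{proof}
The inclusions $F_\x\subseteq N(\x)\subseteq G_\x$ hold by definition. If $\x$ is not light, then $y(F_\x)\ge1$ by~\eqref{eq:slack}. If $\x$ is light, exchanging the order of summation gives
\[
\sum_{\bv\in N(\x)}y_\bv\,y(N(\bv)\setminus G_\x)
=\sum_{\bc\in N^2(\x)\setminus G_\x}y_\bc\,y(N(\bc)\cap N(\x))
\le t\cdot t^{-3}.
\]
By~\eqref{eq:targets}, each $\bv\in N(\x)\setminus F_\x$ contributes at least $y_\bv/t$ to the left side. Hence $y(N(\x)\setminus F_\x)\le1/t$, and $y(F_\x)\ge1$ by~\eqref{eq:slack}.

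For every $\x$, light or not, each $\bv\in F_\x$ satisfies $y(N(\bv)\setminus G_\x)\le1/t$. So if $\bv\in F_\x\cap F_\z$, then $y(G_\x\cap G_\z)\ge y(N(\bv))-2/t\ge1$.
\end{proof}

\begin{lemma}\label{lem:hubs}
If $W\subseteq Z$ and $y(W)\ge1/t$, then the $q$ draws from $y|_Z$ all miss $W$ with probability at most $e^{-t}$.
\end{lemma}

\begin{proof}
We have
\[
t^4\,y(Z)\le\sum_{\bc\in V}y_\bc\,y(N(\bc)\cap\Lambda)=\sum_{\bv\in\Lambda}y_\bv\,y(N(\bv))\le tm .
\]
Thus $y(Z)\le m/t^3$, and each draw lies in $W$ with probability at least $t^2/m$. There are $q\ge m/t$ independent draws.
\end{proof}

\begin{lemma}\label{lem:thin}
We have $s'\ge(1-5/t)m>0$. For every $W\subseteq V$ and $\x\in V$,
\[
\pr[S'\cap W=\emptyset]\le\pr[S\cap W=\emptyset]+\frac5t,
\qquad
\E\bigl[(h(\x,S')-3)_+\bigr]\le\frac{40}t .
\]
\end{lemma}

\begin{proof}
The definitions give $m-s\le2s/t+1$, $q\le s/t+2s/t^2+2$, and $t^{10}\le s/t$. Therefore
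\[
m-s'\le\frac{4s}t+\frac{2s}{t^2}+3\le\frac{5s}t\le\frac{5m}t .
\]
Condition on $S$. Since $|S|\le m$, the discarded points form a uniformly random subset of $S$ whose size is fixed and at most $(5/t)|S|$. Any $j$ specified points of $S$ are therefore all discarded with probability at most $(5/t)^j$. The case $j=1$ gives the first inequality.

For the second, assign every vertex of $V$ to a point of $S$ nearest in hop distance. By Lemma~\ref{lem:round}(c), adjacent vertices are assigned to points at most $7$ hops apart. Since $V$ is connected, the graph on $S$ that joins points within $7$ hops is connected. We can thus list $S$ as $\bc_0,\bc_1,\ldots$ so that $h(\x,\bc_0)\le3$ and each later point is within $7$ hops of an earlier one. By induction, $h(\x,\bc_j)\le3+7j$. Let $I$ be the first index with $\bc_I\in S'$; it exists because $S'\ne\emptyset$. Then
\[
\E\bigl[(h(\x,S')-3)_+\bigm|S\bigr]\le7\,\E[I\mid S]\le7\sum_{j\ge1}(5/t)^j=\frac{35}{t-5}\le\frac{40}t .\qedhere
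\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zoom}]
\emph{Budget and running time.}
Every component has $s(V)\le\gamma(V)$. At $r=r_k^\star$, the domination numbers of the components sum to at most $k$. Hence the algorithm finds a radius $r\le r_k^\star$. It makes $s(V)$ probes in a small component, and at most $s'+q+t^2\cdot t^8=s(V)$ probes in a large one. The total cost is at most $kT\le B$. The running time is dominated by polynomially many linear programs and the enumeration of sets of size at most $t^{11}$.

\emph{Decomposing the excess.}
Let $P$ be the set of all probed points, and let $V$ be the component of $\x^\star$. By Lemma~\ref{lem:excess}, it suffices to show that $\E[\ex(P)]\le1/e+56/t$. If $V$ is small, then $P$ meets $N(\x^\star)$ and the excess is zero. So let $V$ be large, and write $p_j=\pr[\ex(P)\ge j]$. Lemma~\ref{lem:excess} gives $(\ex(P)-2)_+\le(h(\x^\star,S')-3)_+$. By Lemma~\ref{lem:thin},
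\begin{equation}\label{eq:split}
\E[\ex(P)]\le p_1+p_2+40/t .
\end{equation}
Define
\[
H=\{\bc\in V:\ f(\bc)\ge\lambda^2\OPT\}.
\]
This set does not depend on the random choices. It contains $N^2(\x^\star)$, and hence $G_{\x^\star}$. If $P$ meets $H$, then $\ex(P)\le1$. If $P$ meets $N(\x^\star)$, then $\ex(P)=0$. We consider two cases and use $e^{-t}\le1/t$ in both.

\emph{Case 1: $y(H)>t$ or $y(H\cap Z)\ge1/t$.}
Lemmas~\ref{lem:round}(a) and~\ref{lem:thin}, applied to $N(\x^\star)$, give $p_1\le1/e+5/t$. If $y(H)>t$, the same lemmas applied to $H$ give $p_2\le e^{-t}+5/t$. If $y(H\cap Z)\ge1/t$, Lemma~\ref{lem:hubs} gives $p_2\le e^{-t}$. Either way, $p_1+p_2\le1/e+11/t$.

\emph{Case 2: $y(H)\le t$ and $y(H\cap Z)<1/t$.}
Since $N^2(\x^\star)\subseteq H$, the point $\x^\star$ is light, and so $N(\x^\star)\subseteq\Lambda$. We have
\[
\pr[S'\cap G_{\x^\star}=\emptyset]\le\frac1{2e}+\frac5t,\qquad
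\pr[S\cap H\cap Z\ne\emptyset]\le\frac1t,\qquad
\pr\bigl[|S\cap H|>t^2\bigr]\le\frac1t .
\]
The first bound follows from Lemmas~\ref{lem:round}(b) and~\ref{lem:thin}. The other two follow from Lemma~\ref{lem:round}(a) and Markov's inequality.

Condition on a pair $(S,S')$ for which none of these three events occurs, and choose $\bc\in S'\cap G_{\x^\star}$. If $\bc\in N(\x^\star)$, the excess is zero, so suppose not. Then~\eqref{eq:targets} gives $y(N(\bc)\cap N(\x^\star))\ge t^{-3}$. Since $\bc\in S\cap H$, it is not a hub, so $y(N(\bc)\cap\Lambda)\le t^4$. Every point of $S'$ with value at least $f(\bc)$ lies in $H$, and there are at most $t^2$ such points. The algorithm therefore searches around $\bc$, however ties are broken. As $N(\x^\star)\subseteq\Lambda$, each of the $t^8$ fresh draws lies in $N(\x^\star)$ with probability
\[
\frac{y(N(\bc)\cap N(\x^\star))}{y(N(\bc)\cap\Lambda)}\ge t^{-7}.
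\]
They all miss with probability at most $e^{-t}$. Adding the four failure probabilities gives $p_1\le1/(2e)+8/t$. Since $p_2\le p_1$, we get $p_1+p_2\le1/e+16/t$.

In both cases, \eqref{eq:split} yields $\E[\ex(P)]\le1/e+56/t\le1/e+\delta$.
\end{proof}

\subsection{Theorem~\ref{thm:hard}}\label{app:hard}

Let $\F$ be a family of subsets of a finite set $U$. For $\Q\subseteq\F$, let $\cov(\Q)$ be the fraction of $U$ that $\Q$ covers. We use the gap form of Feige's theorem~\cite[proof of Theorem~5.3]{feige}: for every fixed $\eta\in(0,1/e)$, given $(U,\F,k)$, it is NP-hard to distinguish the case in which $k$ members of $\F$ cover $U$ from the case in which $\cov(\Q)\le1-1/e+\eta$ whenever $|\Q|\le k$.

\paragraph{The metric.}
Given $(U,\F,k)$, set $B=kT$, $\epsilon=\rho$, and $M=\lceil2B/\delta\rceil+B$. Let $\X$ be the disjoint union of $\F$ and $U\times[M]$. Two distinct members of $\F$ are at distance $1$. A copy $(u,j)$ is at distance $1$ from each member of $\F$ containing $u$. All other pairs of distinct points are at distance $2$. This is a metric, and $\x\mapsto d(\x,\cdot)$ embeds it isometrically in $\ell_\infty^n$. We have $n>k$. If $k$ sets cover $U$, then $r_k^\star=1$, so $\epsilon r_k^\star=\rho$.

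\paragraph{The curves.}
We use one of two triples of non-decreasing curves:
\[
\begin{array}{llll}
\text{step:}& a_0(b)=\mathbf 1[b=T],& a_1(b)=\lambda\mathbf 1[b=T],& a_2(b)=\lambda^2\mathbf 1[b=T];\\[2pt]
\text{concave:}& a_0(b)=b/T,& a_1(b)=\lambda b/T,& a_2(b)=\lambda\min\{b/T,\lambda\}.
\end{array}
\]
In both triples, $a_i(T)=\lambda^i$ for $i=0,1,2$, and $\lambda a_i\le a_{i+1}\le a_i$ for $i=0,1$. For $\z\in U\times[M]$, define
\[
A_\z(\x,b)=a_{d(\x,\z)}(b).
\]
The triangle inequality and Bernoulli's inequality give
\[
A_\z(\x,b)\ge\lambda^{d(\x,\x')}A_\z(\x',b)\ge\bigl(1-\epsilon\,d(\x,\x')\bigr)A_\z(\x',b).
\]
Thus $A_\z$ is a valid instance with $\OPT=1$. It is concave when the second triple is used.

\paragraph{The reference run.}
Fix an algorithm and its random choices. In all simulations we stop it before it exceeds its budget or its time bound. The \emph{reference run} answers every query from the curve $a_2$. Let $\Q$ consist of the members of $\F$ that this run evaluates at some fidelity $b$ with $a_1(b)\ne a_2(b)$. For step curves this requires $b=T$, so $|\Q|\le k$. For concave curves it requires $b>\lambda T$, so $|\Q|\le k/\lambda$.

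\begin{lemma}\label{lem:ref}
Fix $u\in U$. For all but at most $B$ indices $j\in[M]$, the run on $A_{(u,j)}$ has value at most $\lambda$, and at most $\lambda^2$ if $\Q$ does not cover $u$. Consequently, an algorithm with expected value at least $\alpha$ on every $A_\z$ satisfies
\begin{equation}\label{eq:ref}
\alpha\le\lambda^2+\lambda\rho\,\E[\cov(\Q)]+\delta/2 .
\end{equation}
\end{lemma}

\begin{proof}
Let the \emph{$u$-run} answer from $a_1$ at the members of $\F$ containing $u$, and from $a_2$ everywhere else. Its value is at most $\lambda$. If $\Q$ does not cover $u$, then by induction on the queries the $u$-run equals the reference run, and its value is at most $\lambda^2$.

The oracle of the $u$-run differs from $A_{(u,j)}$ only at the point $(u,j)$. The $u$-run evaluates at most $B$ points. For every copy $(u,j)$ that it does not evaluate, the run on $A_{(u,j)}$ equals the $u$-run. This proves the first claim. To obtain~\eqref{eq:ref}, average over $(u,j)$ and the random choices, using $\lambda-\lambda^2=\lambda\rho$ and $B/M\le\delta/2$.
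\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\delta\le1$ is rational. Suppose that an algorithm as in (a) or (b) exists, and that $k$ sets cover $U$.

For (a), use step curves and put $\Q'=\Q$. The assumed factor equals $\lambda^2+\lambda\rho(1-1/e)+\delta$. Since $\lambda\rho\le1$, inequality~\eqref{eq:ref} gives $\E[\cov(\Q')]\ge1-1/e+\delta/2$.

For (b), use concave curves. The assumed factor equals $\lambda^2+\rho(1-1/e)+\delta$, so~\eqref{eq:ref} gives $\lambda\,\E[\cov(\Q)]\ge1-1/e+\delta/2$. Let $\Q'$ be a uniformly random subfamily of $\Q$ of size $\min\{k,|\Q|\}$. Each member of $\Q$ is kept with probability at least $\lambda$. Hence $\E[\cov(\Q')]\ge1-1/e+\delta/2$ again.

In both cases, $\Q'$ is computed in randomized polynomial time and has at most $k$ members on every input. Accept if $\cov(\Q')>1-1/e+\delta/4$. Since $\cov(\Q')\le1$, this test accepts with probability at least $\delta/4$ when $k$ sets cover $U$. It never accepts in the other case of Feige's theorem with $\eta=\delta/4$. Repeating it $O(1/\delta)$ times gives $\mathsf{NP}=\mathsf{RP}$.
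\end{proof}

\subsection{Proposition~\ref{prop:det}}\label{app:det}

\begin{proof}
An optimal set of $k$ centers has excess zero, which gives the factor $1-\rho$. For polynomial time we follow~\cite{hs}. For each $r$, compute a maximal set of points with pairwise hop distance at least $3$ in $\Gamma_r$. At $r=r_k^\star$, the neighborhoods of these points are disjoint and each contains an optimal center, so the set has at most $k$ points. Probe the set for the least $r$ at which its size is at most $k$. By maximality it has a point within two hops of $\x^\star$. Its excess is thus at most one, and Lemma~\ref{lem:excess} gives the factor $(1-\rho)^2$.

For the barriers, use the concave instances of Appendix~\ref{app:hard}, built from a set system that $k$ sets cover. Since $\cov(\Q)\le1$, inequality~\eqref{eq:ref} gives $\alpha\le\lambda+\delta/2$ for every algorithm, whatever its running time.

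Finally, suppose that a deterministic polynomial-time algorithm has factor $\lambda^2+\delta$. Since $M>B$, Lemma~\ref{lem:ref} shows that $\Q$ covers $U$ whenever some $k$ sets do. Also $|\Q|\le k/\lambda$. Trying every $k\le|\F|$ and keeping the smallest cover found approximates set cover within the constant factor $1/\lambda$. Approximating set cover within any constant factor is NP-hard~\cite{bglr}, so $\mathsf P=\mathsf{NP}$.
\end{proof}

\end{document}
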